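# Sharp rates for counting and for locating affected quantiles in regression models

Claude

*Autonomous unpublished manuscript*

## Abstract

De Santis, Vesely and Andreella test a covariate effect at $K$ quantile levels by closed testing with quadratic forms in regression rank-scores. We determine how accurately any method can locate or count the affected levels. We assume a linear quantile model of fixed dimension, bounded random covariates, positive Hölder densities and a sufficiently fine grid of central levels. The effect curve has boundedly many pieces, each null, bounded away from zero, or with increments of order at least $|\tau-\tau'|^{s+1}$. Under familywise error control, the minimax fraction of missed levels is of order $n^{-1/(2s+2)}$. For simultaneous lower confidence bounds on the number of affected levels, it is of the polynomially smaller order $\max\{n^{-1/2},(\log n/n)^{1/(2s+1)}\}$. One closed test, built on increments of the score process, is valid in finite samples and attains both rates without knowing $s$. Weighting matrices cannot deliver this gain. In the two-sample case, with $s>1/2$ and $K=o(n^{1/2})$, no non-random choice improves on the slower rate, even if each intersection hypothesis has its own matrix.

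## 1 Introduction

A covariate may act on only part of a conditional distribution. A drug may lower high values of a biomarker and leave the others unchanged, and a wage policy may affect only the bottom of the earnings distribution. An analyst who fits quantile regressions on a grid of levels can then ask two questions. Which levels are affected? And how many levels are affected, overall or within a region chosen after seeing the data?

De Santis et al. (2025) address the first question. They test each intersection hypothesis with a quadratic form in the rank-scores of Gutenbrunner and Jurečková (1992), and apply closed testing to control the familywise error rate (FWER). They observe that power depends on the weighting matrix of the form, and leave its optimal choice open. Any closed test also answers the second question, through simultaneous lower bounds on the number of true discoveries (Genovese and Wasserman, 2006; Goeman and Solari, 2011).

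We ask how far these answers can be improved, by other weighting matrices or by other methods. The loss is the fraction of the grid at which an effect is present but not certified. We let $K$ grow with $n$. We also replace the location-scale model of De Santis et al. by the general linear quantile model, since in the former an effect that vanishes at two levels vanishes at all of them.

Under the assumptions of Section 2, where the effect may leave zero like a power $s+1$, the worst-case rates are as follows. Each requires a grid spacing of smaller order than the rate.

| Method | Best possible order of the loss | Case $s=1$ |
|---|---|---|
| Any procedure with FWER control | $\rho_n=n^{-1/(2s+2)}$ | $n^{-1/4}$ |
| True discovery bounds from quadratic rank-score tests with any non-random weights (two samples, $s>1/2$, $K=o(n^{1/2})$) | no better than $\rho_n$ | no better than $n^{-1/4}$ |
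| Any valid true discovery bounds | $\delta_n=\max\{n^{-1/2},(\log n/n)^{1/(2s+1)}\}$ | $(\log n/n)^{1/3}$ |

The gap comes from the Brownian covariance of the rank-scores. A single coefficient is known to within $n^{-1/2}$, but the difference between two coefficients at distance $u$ is known to within about $(u/n)^{1/2}$. The data can therefore show that two coefficients are not both zero while saying almost nothing about either one.

Among earlier work, Goldman and Kaplan (2018) develop FWER procedures across quantiles in one- and two-sample problems. Song et al. (2017) use the chi-squared rank-score statistic for the global null, and Jiang and Wang (2026) choose minimax weights for that null over a working family of location and scale effects. Meinshausen and Rice (2006) bound the proportion of false hypotheses among independent tests, and Swanson (2020) gives true discovery bounds for differences between smooth regression curves. It is well known that closed testing can certify more discoveries than it identifies. To our knowledge, the polynomial size of this gap across quantiles, its optimal rate and the obstruction for quadratic forms are new. Our test combines the finite-sample pivot of Chernozhukov et al. (2009) with the multiscale approach of Dümbgen and Spokoiny (2001) and Dümbgen and Walther (2008).

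Section 2 states the model, and Section 3 defines the loss of a closed test. Section 4 constructs the optimal test and a rank-score version of it. Section 5 gives lower bounds for all procedures, and Section 6 gives the lower bound for weighting matrices. Section 7 presents an example, and Section 8 discusses the scope of the results.

## 2 Setting

We observe $n$ independent copies of $(Y,m)$, where $m=(x,z^\top)^\top$. The covariate $x$ is scalar, and $z\in\mathbb R^p$ has first entry $1$. The conditional distribution function $F(\cdot\mid m)$ of $Y$ is continuous. For each $\tau$ in a fixed interval $[\tau_{\min},\tau_{\max}]\subset(0,1)$ containing $[1/4,3/4]$,
$$
F\{m^\top\theta(\tau)\mid m\}=\tau\ \text{ almost surely},\qquad \theta(\tau)=(\beta(\tau),\gamma(\tau)^\top)^\top. \tag{1}
$$

The hypotheses are $H_0^j:\beta(\tau_j)=0$ for $j\in\mathcal K=\{1,\dots,K\}$. The $K\ge2$ levels are equally spaced from $\tau_{\min}$ to $\tau_{\max}$, so a subinterval of length $u$ contains between $Ku/2-1$ and $2Ku+1$ of them. Let $\mathcal K_0$ and $\mathcal K_1$ index the true and the false hypotheses.

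Fix $\alpha\in(0,1)$, $s>0$ and $L\ge1$, and put $\bar s=\min(s,1)$. Norms are Euclidean for vectors and operator norms for matrices.

**Assumption 1.** $\|m\|\le L$ and $E(mm^\top)\succeq L^{-1}I$.

**Assumption 2.** On $\mathcal Y_m=[m^\top\theta(\tau_{\min})-L^{-1},\,m^\top\theta(\tau_{\max})+L^{-1}]$, the response has a conditional density satisfying $L^{-1}\le f(y\mid m)\le L$ and $|f(y\mid m)-f(y'\mid m)|\le L|y-y'|^{\bar s}$.

**Assumption 3.** The interval $[\tau_{\min},\tau_{\max}]$ is a union of at most $L$ closed intervals, called pieces. Each piece is *null*, meaning $\beta=0$ on it; or *separated*, meaning $|\beta|\ge L^{-1}$ on it; or *steep*, meaning
$$|\beta(\tau)-\beta(\tau')|\ge L^{-1}|\tau-\tau'|^{s+1}\quad\text{for all }\tau,\tau'\text{ in it}.$$

Assumptions 1 and 2 are regularity conditions on the design and the density. Assumption 3 is used only to measure power, never to establish validity. For suitable $L$, it holds for any continuous piecewise polynomial effect of degree at most $s+1$. The pieces are unknown to the analyst.

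Let $\mathcal Q$ be the class of laws satisfying (1) and Assumptions 1–2, and let $\mathcal P\subset\mathcal Q$ contain those that also satisfy Assumption 3. The letter $C$ denotes constants that do not depend on $n$, $K$ or the law. We say that $R_n=O_p(r_n)$ uniformly on a class if $\limsup_n\sup_P P(|R_n|>Ar_n)\to0$ as $A\to\infty$.

## 3 Closed testing and its loss

A local test $\psi$ sets $\psi(\mathcal C)=1$ when it rejects $\bigcap_{j\in\mathcal C}H_0^j$, with $\psi(\emptyset)=0$. We call $\mathcal C$ *accepted* if $\psi(\mathcal C)=0$. Closed testing (Marcus et al., 1976; Goeman and Solari, 2011) returns
$$
d(\mathcal R)=|\mathcal R|-\max\{|\mathcal R\cap\mathcal C|:\psi(\mathcal C)=0\},\qquad \mathcal R\subseteq\mathcal K .
$$
It rejects the set $\mathcal D$ of indices that belong to no accepted set. If $\mathcal K_0$ is accepted, then $\mathcal D\subseteq\mathcal K_1$ and $d(\mathcal R)\le|\mathcal R\cap\mathcal K_1|$ for all $\mathcal R$. A local test of level $\alpha$ thus gives both FWER control and simultaneous confidence bounds.

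For any rejection set $\mathcal D$ and any family of bounds $d$, define
$$
\ell(\mathcal D)=\frac{|\mathcal K_1\setminus\mathcal D|}{K},\qquad
\ell(d)=\max_{\mathcal R\subseteq\mathcal K}\frac{|\mathcal R\cap\mathcal K_1|-d(\mathcal R)}{K}.
$$
These losses are on the same scale, since they coincide when $d(\mathcal R)=|\mathcal R\cap\mathcal D|$. For a closed test,
$$
K\ell(d)=\max\{|\mathcal C\cap\mathcal K_1|:\psi(\mathcal C)=0\}. \tag{2}
$$
Indeed, $|\mathcal R\cap\mathcal C|-|\mathcal R\cap\mathcal K_0|\le|\mathcal C\cap\mathcal K_1|$, with equality at $\mathcal R=\mathcal K_1$.

## 4 Local tests based on score increments

For $t\in\mathbb R^{p+1}$ and $u\ge0$, let
$$
G_n(\tau,t)=n^{-1/2}\sum_{i=1}^n m_i\bigl(\tau-\mathbf 1\{Y_i\le m_i^\top t\}\bigr),\qquad
w(u)=\{\bar u\log(\mathrm e/\bar u)\}^{1/2},
$$
where $\bar u=\min\{1,\max(u,n^{-1/2})\}$. The function $w$ is non-decreasing, $w(u)\ge\bar u^{1/2}$, and $w(\lambda\bar u)\le\lambda^{1/2}w(u)$ for $\lambda\ge1$. For two levels, possibly equal, put
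$$
\Lambda_{jl}(t,t')=\max\left\{\|G_n(\tau_j,t)\|,\ \|G_n(\tau_l,t')\|,\ \frac{\|G_n(\tau_j,t)-G_n(\tau_l,t')\|}{w(|\tau_j-\tau_l|)}\right\}. \tag{3}
$$

The variables $U_i=F(Y_i\mid m_i)$ are independent uniforms, independent of the design. Moreover, $\mathbf 1\{Y_i\le m_i^\top\theta(\tau_j)\}=\mathbf 1\{U_i\le\tau_j\}$ almost surely. Hence
$$\Lambda=\max_{j,l}\Lambda_{jl}\{\theta(\tau_j),\theta(\tau_l)\}$$
has a known distribution given the design. Let $c_n$ be its conditional $(1-\alpha)$-quantile.

The *increment test* rejects $\mathcal C$ if, for some $j,l\in\mathcal C$,
$$
\min\{\Lambda_{jl}(t,t'):t_1=t_1'=0\}>c_n. \tag{4}
$$
It uses neither $s$ nor $L$, and it requires no density estimate.

Its analysis rests on two lemmas. Define
$$
\Psi(t)=E\{mF(m^\top t\mid m)\},\qquad \nu_n(t)=n^{-1/2}\sum_i\bigl[m_i\mathbf 1\{Y_i\le m_i^\top t\}-\Psi(t)\bigr].
$$
Let $\nu_n(\infty)=n^{-1/2}\sum_i(m_i-Em)$, which is the limit of $\nu_n(t)$ as the intercept tends to infinity. Then
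$$
G_n(\tau,t)=-n^{1/2}\{\Psi(t)-\tau Em\}-\nu_n(t)+\tau\nu_n(\infty). \tag{5}
$$
Write $\varrho(t,t')$ for the probability that $\mathbf 1\{Y\le m^\top t\}\ne\mathbf 1\{Y\le m^\top t'\}$.

**Lemma 1.** *For each $\varepsilon>0$ there is $A\ge1$ such that, for all $n$ and all laws in $\mathcal Q$, the event*
$$
E_n=\bigl\{\|\nu_n(t)\|\le A\ \text{ and }\ \|\nu_n(t)-\nu_n(t')\|\le A\,w(\varrho(t,t'))\ \text{ for all }t,t'\bigr\}
$$
*has probability at least $1-\varepsilon$.*

*Proof.* The coordinates of $m\mathbf 1\{Y\le m^\top t\}$, and their pairwise differences, form classes of Vapnik–Chervonenkis type. They are bounded by $L$, and their characteristics depend only on $p$.

Consider a subclass with second moments at most $2L^2u$, where $0<u\le1$. By the maximal inequality of Chernozhukov et al. (2014, Corollary 5.1) and the inequality of Talagrand (1996), its empirical process has supremum at most
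$$
C\bigl[\{u(\log(\mathrm e/u)+y)\}^{1/2}+n^{-1/2}\{\log(\mathrm e/u)+y\}\bigr]
$$
with probability at least $1-\mathrm e^{-y}$. Taking $u=1$ gives the first bound.

For the second, apply the display to the differences with $\varrho(t,t')<2u$, for each $u=2^{-k}\in(n^{-1/2}/2,1]$, with $y=k+y_0$. Since $n^{-1/2}<2u$ and $u\log(\mathrm e/u)\le1$, the bound is at most $C(1+y_0)\{u\log(\mathrm e/u)\}^{1/2}$. The failure probabilities sum to at most $C\mathrm e^{-y_0}$. For a given pair, use the $u$ with $u\le\max\{\varrho(t,t'),n^{-1/2}\}<2u$. ∎

**Lemma 2.** *Let $\Pi$ be either the identity or the projection that sets the first coordinate to zero. Suppose that $e=t-\theta(\tau_j)$ and $e'=t'-\theta(\tau_l)$ lie in its range. Suppose also that (3), computed with $\Pi G_n$ in place of $G_n$, is at most some $c\in[1,n^{1/4}]$. Put $u=|\tau_j-\tau_l|$. For laws in $\mathcal Q$, on $E_n$ and for $n\ge n_0$,*
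$$
\begin{aligned}
n^{1/2}\|e\|+\|G_n(\tau_j,t)\|&\le Cc,\\
n^{1/2}\|e-e'\|+\|G_n(\tau_j,t)-G_n(\tau_l,t')\|&\le Cc\{w(u)+u^{\bar s}\},
\end{aligned}
$$
*where $C$ and $n_0$ depend only on $A$ and $L$.*

*Proof.* The convex set $\Theta=\{t:m^\top t\in\mathcal Y_m\text{ almost surely}\}$ contains the ball of radius $L^{-2}$ around every $\theta(\tau)$. Along segments in $\Theta$, the map $\Psi$ has derivative $J(t)=E\{mm^\top f(m^\top t\mid m)\}$. For $t,t'\in\Theta$,
$$
L^{-2}I\preceq J(t)\preceq L^3I,\qquad \|J(t)-J(t')\|\le L^4\|t-t'\|^{\bar s},\qquad \varrho(t,t')\le L^2\|t-t'\|. \tag{6}
$$
Since $\Psi\{\theta(\tau)\}=\tau Em$, it follows that $\|\theta(\tau_j)-\theta(\tau_l)\|\le L^3u$.

Write $\Phi_j(e)=\Psi\{\theta(\tau_j)+e\}-\Psi\{\theta(\tau_j)\}$, $G=G_n(\tau_j,t)$ and $G'=G_n(\tau_l,t')$. By (5), $\|G+n^{1/2}\Phi_j(e)\|\le2A$. The function $v\mapsto e^\top\Phi_j(ve)$ is non-decreasing, and $e^\top G=e^\top\Pi G$. Therefore
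$$
L^{-2}\|e\|\min(\|e\|,L^{-2})\le e^\top\Phi_j(e)\le n^{-1/2}(c+2A)\|e\| .
$$
For large $n$ this gives $\|e\|\le Ccn^{-1/2}\le L^{-2}$, and then $\|G\|\le Cc$ by (6). The same bounds hold for $e'$ and $G'$.

Now $\varrho(t,t')\le C(u+cn^{-1/2})\le Cc\bar u$, so (5) yields
$$
\|G-G'+n^{1/2}\{\Phi_j(e)-\Phi_l(e')\}\|\le Aw(Cc\bar u)+Au\le Cc\,w(u).
$$
Furthermore,
$$
\|\Phi_j(e')-\Phi_l(e')\|=\Bigl\|\int_0^1\bigl[J\{\theta(\tau_j)+ve'\}-J\{\theta(\tau_l)+ve'\}\bigr]e'\,dv\Bigr\|\le Ccn^{-1/2}u^{\bar s}.
$$
Combining these inequalities gives
$$
\|G-G'+n^{1/2}\bar J(e-e')\|\le Cc\{w(u)+u^{\bar s}\}, \tag{7}
$$
where $\bar J$ is the average of $J$ on the segment from $\theta(\tau_j)+e'$ to $\theta(\tau_j)+e$.

Take the inner product with $e-e'$, which lies in the range of $\Pi$. Since $\|\Pi(G-G')\|\le cw(u)$ and $\bar J\succeq L^{-2}I$, we obtain the bound on $\|e-e'\|$. Substituting it into (7) gives the bound on $\|G-G'\|$. ∎

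**Theorem 1.** *The increment test has level $\alpha$ for every $n$ and every law satisfying (1). Uniformly on $\mathcal P$, its closure satisfies*
$$
\ell(d)=O_p(\delta_n+K^{-1}),\qquad \ell(\mathcal D)=O_p(\rho_n+K^{-1}).
$$
*If $K\delta_n\to0$, then $K\ell(d)$ is at most the number of steep pieces, with probability tending to one uniformly on $\mathcal P$.*

*Proof.* For $j,l\in\mathcal K_0$, the true coefficients are feasible in (4). Hence every subset of $\mathcal K_0$ is accepted when $\Lambda\le c_n$, which proves validity.

On $E_n$, equation (5) and the identity $\varrho\{\theta(\tau_j),\theta(\tau_l)\}=|\tau_j-\tau_l|$ give $\Lambda\le2A$. If $c_n>2A$, the conditional probability of $\Lambda>2A$ exceeds $\alpha$. Markov's inequality therefore gives $\mathrm{pr}(c_n>2A)\le\varepsilon/\alpha$.

Work on $E_n\cap\{c_n\le2A\}$, and let $j,l$ belong to an accepted set. Apply Lemma 2 with $\Pi=I$ and $c=2A$ to a minimizer in (4). The first coordinates give
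$$
|\beta(\tau_j)|\le Ccn^{-1/2},\qquad |\beta(\tau_j)-\beta(\tau_l)|\le Ccn^{-1/2}\{w(u)+u^{\bar s}\}. \tag{8}
$$
For large $n$, the first inequality excludes the separated pieces. It also shows that the non-rejected levels of a steep piece lie within $C\rho_n$ of each other. This proves the bound on $\ell(\mathcal D)$.

If $\tau_j$ and $\tau_l$ lie in the same steep piece, the second inequality gives
$$
u^{s+1}\le Ccn^{-1/2}\{w(u)+u^{\bar s}\}. \tag{9}
$$
Suppose that $u>n^{-1/2}$, so that $w(u)\le C(u\log n)^{1/2}$. If $w(u)\ge u^{\bar s}$, then (9) gives $u\le C(c^2\log n/n)^{1/(2s+1)}$. Otherwise $s<1/2$, and (9) gives $u\le Ccn^{-1/2}$. In all cases $u\le C\delta_n$.

An accepted set thus contains at most $CK\delta_n+1$ levels from each steep piece. Since $\varepsilon$ is arbitrary, (2) gives the remaining claims. ∎

When the sign of the effect is known, the faster rate is available for individual hypotheses too. Let $\mathcal D^+$ contain $j$ if, for some $l\in\mathcal K$,
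$$\min\{\Lambda_{jl}(t,t'):t_1=0,\ t_1'\ge0\}>c_n.$$

**Corollary 1.** *The set $\mathcal D^+$ controls the FWER at level $\alpha$ for every law satisfying (1) with $\beta\ge0$. Uniformly over such laws in $\mathcal P$, $\ell(\mathcal D^+)=O_p(\delta_n+K^{-1})$.*

*Proof.* Validity and the exclusion of separated pieces follow as above. Let $j\notin\mathcal D^+$ lie in a steep piece, and let $l$ minimize $\beta(\tau_l)$ over the levels of that piece. For the minimizing pair $(t,t')$,
$$e_1'-e_1=t_1'+\beta(\tau_j)-\beta(\tau_l)\ge|\beta(\tau_j)-\beta(\tau_l)|.$$
Lemma 2 then gives (9), so $|\tau_j-\tau_l|\le C\delta_n$. ∎

The minimum in (4) requires a search over residual sign patterns. If asymptotic validity suffices, ordinary rank-scores can be used instead. With $X$, $Z$ and $Y$ denoting the stacked data, let
$$
\hat a(\tau)\in\arg\max\{a^\top Y:a\in[0,1]^n,\ Z^\top a=(1-\tau)Z^\top1_n\},\qquad
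S_n(\tau)=n^{-1/2}X^\top\{\hat a(\tau)-(1-\tau)1_n\}.
$$
This is the score of De Santis et al. (2025), because subtracting a linear combination of the columns of $Z$ from $X$ leaves it unchanged. Define $T_n(\emptyset)=0$ and
$$
T_n(\mathcal C)=\max_{j,l\in\mathcal C}\max\left\{|S_n(\tau_j)|,\ \frac{|S_n(\tau_j)-S_n(\tau_l)|}{w(|\tau_j-\tau_l|)}\right\}.
$$

**Theorem 2.** *Let $s\ge1/2$. Then $T_n(\mathcal K_0)=O_p(1)$ uniformly on $\mathcal Q$. For constants $1\le\kappa_n\le n^{1/5}$, the closure of the test that rejects when $T_n(\mathcal C)>\kappa_n$ satisfies $\ell(d)=O_p(\kappa_n\delta_n+K^{-1})$ uniformly on $\mathcal P$.*

*Proof.* Let $\hat\gamma(\tau)$ be a regression quantile of $Y$ on $Z$, and put $\hat t(\tau)=(0,\hat\gamma(\tau)^\top)^\top$. By complementary slackness, $\hat a_i(\tau)=\mathbf 1\{Y_i>z_i^\top\hat\gamma(\tau)\}$ whenever the residual is non-zero. By continuity of the responses, almost surely no fit has more than $p$ zero residuals. Hence
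$$
\|G_n\{\tau,\hat t(\tau)\}-(S_n(\tau),0,\dots,0)^\top\|\le pLn^{-1/2}.
$$
Recall that $n^{-1/2}\le w(u)$, and note that $u^{\bar s}\le w(u)$ for $s\ge1/2$.

If $j,l\in\mathcal K_0$, the errors of $\hat t(\tau_j)$ and $\hat t(\tau_l)$ have first coordinate zero. Lemma 2 applies with $\Pi$ the projection and $c=2pL$. It gives $T_n(\mathcal K_0)\le C$ on $E_n$.

If $j,l$ belong to an accepted set, Lemma 2 applies with $\Pi=I$ and $c=\kappa_n+2pL$. Thus (8) and (9) hold on $E_n$. The argument following (9) gives $u\le C\kappa_n\delta_n$, and (2) completes the proof. ∎

Theorem 2 gives a direct way to improve the procedure of De Santis et al. Let $\kappa_n\to\infty$ slowly, and reject $\mathcal C$ when either their test rejects or $T_n(\mathcal C)>\kappa_n$. All their rejections are kept, and the error probability increases by $o(1)$ uniformly on $\mathcal Q$. The loss is then within a factor $\kappa_n$ of the rate in Theorem 1. This is an instance of the power enhancement principle of Fan et al. (2015).

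Neither test of this section requires enumerating all intersections. For a set $\mathcal I$ of consecutive indices, let $n(\mathcal I)$ be the largest $l-j+1$ over accepted pairs $j\le l$ in $\mathcal I$, or zero if there is none. Every partition of $\mathcal K$ into such sets gives
$$\sum_{\mathcal I}\{|\mathcal R\cap\mathcal I|-n(\mathcal I)\}_+\le d(\mathcal R),$$
a bound of the kind studied by Blanchard et al. (2020). Given the pairwise decisions, dynamic programming finds the best partition in $O(K^2)$ steps. The partition into pieces shows that this shortcut retains the rates above.

## 5 Lower bounds for all procedures

From now on, $L$ exceeds a constant depending only on $s$, $p$, $\tau_{\min}$ and $\tau_{\max}$. A procedure is *asymptotically valid* if the supremum of its error probability over $\mathcal Q$ has limit superior at most $\alpha$.

All constructions are two-sample models. Let $x$ and the last $p-1$ entries of $z$ be independent random signs, let $U$ be an independent uniform variable, and set
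$$
Y=U+x\beta(U). \tag{10}
$$
Here $|\beta'|\le1/2$, and $\beta'$ is $\bar s$-Hölder with a constant depending only on $s$. The group $x=\pm1$ has quantile function $Q_\pm(\tau)=\tau\pm\beta(\tau)$, distribution function $F_\pm$ and density
$$f_\pm=1/(1\pm\beta'\circ F_\pm)\in[2/3,2].$$

To *tilt* a group by $h$, where $|h|\le1/2$, replace $F_\pm$ with $\omega_h\circ F_\pm$, where $\omega_h(v)=v+hv(1-v)$. This multiplies its density by $1+h(1-2F_\pm)$, so the chi-squared divergence from the original law is at most $h^2/3$.

Tilted or not, these laws satisfy (1), with effect equal to half the difference of the two quantile functions. Their densities are uniformly Hölder and lie in $[1/3,3]$ on their supports, so the laws belong to $\mathcal Q$. We use repeatedly that a chi-squared divergence of order $o(1/n)$ makes the total variation distance between the $n$-sample laws tend to zero.

Let $P_*\in\mathcal P$ be the law (10) with
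$$
\beta_*(\tau)=(\tau-1/2)_+^{s+1}/(2s+2).
$$
It has one null piece and one steep piece, and it does not depend on $n$.

**Theorem 3.** *Let $K\rho_n\to\infty$ and $r_n=o(\rho_n)$. Every asymptotically valid FWER procedure satisfies*
$$\liminf_n P_*\{\ell(\mathcal D)\ge r_n\}\ge1-\alpha.$$

*Proof.* Choose $\eta=o(\rho_n)$ with $\max(r_n,K^{-1})=o(\eta)$, and let $\mathcal W$ index the levels in $(1/2,1/2+\eta]$. For $j\in\mathcal W$, put $v_j=F_+\{Q_-(\tau_j)\}$. Uniformly in $j$,
$$0\le\tau_j-v_j\le4\beta_*(\tau_j)=o(n^{-1/2}).$$

Tilt the group $x=1$ by $h_j=(\tau_j-v_j)/\{v_j(1-v_j)\}$. Its $\tau_j$-quantile becomes $Q_-(\tau_j)$, so $H_0^j$ is true under the tilted law. Since $nh_j^2\to0$ uniformly,
$$
\max_{j\in\mathcal W}P_*(j\in\mathcal D)\le\alpha+o(1). \tag{11}
$$
If $\ell(\mathcal D)<r_n$, then $|\mathcal D\cap\mathcal W|>|\mathcal W|-Kr_n=\{1-o(1)\}|\mathcal W|$. By (11) and Markov's inequality, this has probability at most $\alpha+o(1)$. ∎

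The proof uses only the level of each individual test. The bound therefore holds even without multiplicity adjustment.

The remaining results also use effects confined to a short, unknown range. Let $\phi$ be the continuous function that vanishes outside $(0,1)$ and satisfies
$$
\phi'(v)=\operatorname{sign}(1/2-v)\operatorname{dist}(v,\{0,1/2,1\})^{\bar s},\qquad 0<v<1 .
$$
On each half of $[0,1]$, integration gives
$$|\phi(v)-\phi(v')|\ge|v-v'|^{\bar s+1}/4\ge|v-v'|^{s+1}/4.$$

For small $\eta>0$ and $b=1,\dots,N$, with $N=\lfloor1/(4\eta)\rfloor$, put $o_b=1/4+2(b-1)\eta$. Call $(o_b,o_b+\eta)$ the $b$th *block*. Let $P_b$ be the law (10) with
$$
\beta_b(\tau)=\eta^{s+1}\phi\{(\tau-o_b)/\eta\}. \tag{12}
$$
Then $P_b\in\mathcal P$, and its affected levels are exactly those in block $b$.

**Theorem 4.** *Let $\hat d$ be any asymptotically valid lower confidence bound for $|\mathcal K_1|$, and put $\delta_n^0=\max\{n^{-1/2},n^{-1/(2s+1)}\}$.*

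*(i) If $K\delta_n^0\to\infty$ and $r_n=o(\delta_n^0)$, then $\liminf_nP_*(|\mathcal K_1|-\hat d\ge Kr_n)\ge1-\alpha$.*

*(ii) If $K\delta_n\to\infty$ and $r_n=o(\delta_n)$, then $\liminf_n\sup_{P\in\mathcal P}P(|\mathcal K_1|-\hat d\ge Kr_n)\ge1-\alpha$.*

*Proof.* (i) Choose $\eta=o(\delta_n^0)$ with $\max(r_n,K^{-1})=o(\eta)$. It suffices to find a law in $\mathcal Q$, at divergence $o(1/n)$ from $P_*$, whose effect vanishes up to $1/2+\eta$. Such a law has at least $K\eta/2-1\ge Kr_n$ fewer affected levels, and the coverage statement for it transfers to $P_*$.

If $s\le1/2$, tilt both groups by $h=4\eta=o(n^{-1/2})$. The effect becomes $\beta_*\circ\omega_h^{-1}$, which vanishes up to $\omega_h(1/2)=1/2+\eta$.

If $s>1/2$, use (10) with effect $\beta_*(\tau)\chi\{(\tau-1/2)/\eta\}$. Here $\chi$ is smooth and non-decreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. On $[1/2,1/2+2\eta]$, the derivative of the new effect is $O(\eta^s)$, with Hölder constant $O(\eta^{s-\bar s})$. The new law is therefore in $\mathcal Q$. In each group, the old and new densities agree outside an interval of length at most $3\eta$, on which both are $1+O(\eta^s)$. The divergence is $O(\eta^{2s+1})=o(1/n)$.

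(ii) For $s<1/2$ the claim follows from (i). For $s\ge1/2$ we use the standard mixture argument for a bump at an unknown location (Ingster and Suslina, 2003). Choose $\eta=o(\delta_n)$ with $\max(r_n,K^{-1})=o(\eta)$, and let $P_0$ be the law (10) with $\beta=0$.

Write $dP_b/dP_0=1+g_b$. The function $g_b$ has mean zero under $P_0$, is bounded by $C\eta^s$, and vanishes unless $Y$ lies in block $b$. These functions are therefore orthogonal, and
$$
\chi^2\Bigl(N^{-1}\sum_bP_b^n,\ P_0^n\Bigr)=\frac{(1+E_0g_1^2)^n-1}{N}\le\frac{\exp(Cn\eta^{2s+1})}{N}=\frac{n^{o(1)}}{N}\longrightarrow0 .
$$
Under $P_0$, we have $\hat d\le0$ with probability at least $1-\alpha-o(1)$. The same holds under the mixture, and hence under some $P_b$. Under that law, $|\mathcal K_1|\ge K\eta/2-1\ge Kr_n$. ∎

Taking $\hat d=d(\mathcal K)$ shows that $\delta_n$ is the optimal rate for $\ell(d)$, including its logarithm. All laws in this proof have $\beta\ge0$, so taking $\hat d=|\mathcal D|$ shows that Corollary 1 is also optimal.

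## 6 Lower bound for all weighting matrices

We now consider the generalized rank-score test of De Santis et al. (2025), allowing a separate matrix for each intersection. For every non-empty $\mathcal C$, let $B_{\mathcal C}$ be a non-random, non-zero, positive semidefinite matrix, which may depend on $n$. Let $S_{\mathcal C}=(S_n(\tau_j))_{j\in\mathcal C}$, and let $\Delta$ have entries $\min(\tau_j,\tau_l)-\tau_j\tau_l$. The test rejects when
$$
S_{\mathcal C}^\top B_{\mathcal C}S_{\mathcal C}>V_nq_{\mathcal C}. \tag{13}
$$
Here $q_{\mathcal C}$ is the $(1-\alpha)$-quantile of $W_{\mathcal C}^\top B_{\mathcal C}W_{\mathcal C}$ for $W\sim\mathcal N(0,\Delta)$. The factor is $V_n=n^{-1}\|X-\hat X\|^2$, where $\hat X$ is a weighted projection of $X$ on $Z$.

We take $p=1$. Under (10) we then have $V_n\ge1-\bar x^2$, however the projection weights are estimated.

**Theorem 5.** *Let $p=1$, $s>1/2$, $K\rho_n\to\infty$, $K=o(n^{1/2})$ and $r_n=o(\rho_n)$. For every choice of the matrices $B_{\mathcal C}$, the closure of (13) satisfies*
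$$
\liminf_n\ \sup_{P\in\mathcal P:\ |\mathcal K_1|\ge Kr_n}P\{d(\mathcal K_1)=0\}\ge1-\alpha .
$$
*In particular, $\liminf_n\sup_{P\in\mathcal P}P\{\ell(d)\ge r_n\}\ge1-\alpha$.*

Thus even an analyst who selects exactly the affected levels may be unable to certify one of them. The proof joins the affected block to null blocks whose noise happens to be small. In any quadratic form, the resulting loss of noise offsets the signal.

*Proof.* Choose $\eta=o(\rho_n)$ with $\max(r_n,K^{-1})=o(\eta)$, and use the laws $P_b$ of (12).

*Step 1: representation of the scores.* Put $\tau_0=0$, $\tau_{K+1}=1$ and $I_k=(\tau_k,\tau_{k+1}]$ for $k=0,\dots,K$. For large $n$, every cell $I_k$ has length at least $1/(2K)$. For a function $g$ on $(0,1)$, define $[g]\in\mathbb R^{K+1}$ by
$$
[g]_k=(n/|I_k|)^{1/2}\int_{I_k}g,\qquad\text{so that}\qquad\|[g]\|^2\le n\int_0^1g^2 .
$$

Let $x_{(r)}$ be the covariate attached to the $r$th smallest response, and put $\tilde x(u)=x_{(\lceil nu\rceil)}$. With only an intercept in $Z$, the rank-score of that observation is $n$ times the length of $((r-1)/n,r/n]\cap(\tau,1]$. Consequently,
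$$
S_{\mathcal K}=M[\tilde x],\qquad M_{jk}=|I_k|^{1/2}\bigl(\mathbf 1\{k\ge j\}-1+\tau_j\bigr),\qquad MM^\top=\Delta .
$$

Under $P_b$, let $\bar F=(F_++F_-)/2$ and
$$
\zeta_b(u)=E\{x\mid\bar F(Y)=u\}=\frac{f_+-f_-}{f_++f_-}\{\bar F^{-1}(u)\}.
$$
This function vanishes outside block $b$, integrates to zero, and is bounded by $C\eta^s$. Since $s>1/2$, the function $\phi'$ is absolutely continuous with $\phi''\in L^2$. The maps $F_\pm\circ\bar F^{-1}$ have derivatives bounded above and away from zero. The chain rule therefore gives $\int(\zeta_b')^2\le C\eta^{2s-1}$.

Put $\mu_b=[\zeta_b]$. Then
$$
(M\mu_b)_j=n^{1/2}\int_{\tau_j}^1\zeta_b=\tfrac12n^{1/2}(F_--F_+)\{\bar F^{-1}(\tau_j)\},
$$
which is non-zero exactly when $\tau_j$ lies in block $b$. For large $n$, each block contains a level and no cell meets two blocks. The vectors $v_b=\mu_b/\|\mu_b\|$ are thus well defined and orthonormal. Also,
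$$
\kappa^2:=\max_b\|\mu_b\|^2\le Cn\eta^{2s+1}=o(N). \tag{14}
$$

*Step 2: Gaussian coupling.* We construct $\xi\sim\mathcal N(0,I_{K+1})$ under $P_b$ such that, uniformly in $b$,
$$
[\tilde x]=\mu_b+\xi+e,\qquad E\|e\|^2\to0 . \tag{15}
$$

Let $O_1<\dots<O_n$ be the ordered values of the uniform variables $\bar F(Y_i)$. Given these, the $x_{(r)}$ are independent with means $\zeta_b(O_r)$. Couple them, independently over $r$, with conditionally fair signs $\epsilon_r$ that disagree with probability $|\zeta_b(O_r)|/2$. Write
$$x_{(r)}=\epsilon_r+\zeta_b(O_r)+\upsilon_r,$$
and let $\tilde\epsilon$, $\tilde\zeta$ and $\tilde\upsilon$ be the three corresponding step functions.

The $\upsilon_r$ are conditionally independent and centred, with variances at most $2|\zeta_b(O_r)|$. Hence
$$
E\|[\tilde\upsilon]\|^2\le4K\int|\zeta_b|\le CK\eta^{s+1}\to0 .
$$

Let $D_n=\sup_u|O_{\lceil nu\rceil}-u|$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $ED_n^2\le C/n$. By the Cauchy–Schwarz inequality, $\{\tilde\zeta(u)-\zeta_b(u)\}^2\le D_n\int_{u-D_n}^{u+D_n}(\zeta_b')^2$. Integrating over $u$,
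$$
E\|[\tilde\zeta]-\mu_b\|^2\le2n\,ED_n^2\int(\zeta_b')^2\le C\eta^{2s-1}\to0 .
$$

Finally, $(n|I_k|)^{1/2}[\tilde\epsilon]_k$ is within $2$ of the sum $\Sigma_k$ of the $n_k$ signs whose rank intervals lie inside $I_k$. Here $0\le n|I_k|-n_k\le2$, and the sums are independent. Tusnády's inequality (Bretagnolle and Massart, 1989) couples each $\Sigma_k$ with a standard normal variable $\xi^{(k)}$ so that
$$|\Sigma_k-n_k^{1/2}\xi^{(k)}|\le2+(\xi^{(k)})^2/4.$$
Taking these couplings independently gives $E\|[\tilde\epsilon]-\xi\|^2\le CK^2/n\to0$. This proves (15).

*Step 3: choice of the intersection.* Draw $b_0$ uniformly from $\{1,\dots,N\}$ and generate the data from $P_{b_0}$. The vector $\xi$ in (15) is independent of $b_0$. Put $\xi_b=v_b^\top\xi$ and $\xi^\perp=\xi-\sum_b\xi_bv_b$. Then $\xi^\perp$ is independent of $(b_0,\xi_1,\dots,\xi_N)$.

By (14), there is a sequence $\lambda\to0$ with $(1+\kappa^2)/(\lambda N)\to0$. Define
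$$
\mathcal A=\{b_0\}\cup\{b:|\xi_b|\le\lambda\},
$$
and let $\mathcal C$ consist of the levels in the blocks of $\mathcal A$. Since $\mathcal C\supseteq\mathcal K_1$, its acceptance implies $d(\mathcal K_1)=0$.

Let $M_{\mathcal C}$ contain the rows of $M$ indexed by $\mathcal C$, and put $\Omega=M_{\mathcal C}^\top B_{\mathcal C}M_{\mathcal C}$. This matrix is non-zero and depends only on $\mathcal A$. Rescaling $B_{\mathcal C}$ does not change the test, so assume $\operatorname{tr}\Omega^2=1$. Then $\Omega^2\preceq\Omega\preceq I$. By Step 1, $\Omega v_b=0$ for $b\notin\mathcal A$. Put
$$
\sigma=\sum_{b\in\mathcal A}v_b^\top\Omega v_b,\qquad g=\mu_{b_0}+\sum_{b\in\mathcal A}\xi_bv_b .
$$
The statistic in (13) equals $(\xi^\perp+g+e)^\top\Omega(\xi^\perp+g+e)$.

Let $\pi=\mathrm{pr}(|\xi_1|\le\lambda)$. For any fixed set $\mathcal A'$ and $b\in\mathcal A'$,
$$
\mathrm{pr}(b_0=b,\ \mathcal A=\mathcal A')=N^{-1}\pi^{|\mathcal A'|-1}(1-\pi)^{N-|\mathcal A'|}.
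$$
So $b_0$ is uniform on $\mathcal A$, given $\mathcal A$. Given $(b_0,\mathcal A)$, the $\xi_b$ are independent and centred. The variable $\xi_{b_0}$ has variance one, and the others indexed by $\mathcal A$ are bounded by $\lambda$. Therefore
$$
E(g^\top\Omega g\mid\mathcal A)\le\Bigl(\lambda^2+\frac{1+\kappa^2}{|\mathcal A|}\Bigr)\sigma .
$$
Since $|\mathcal A|\ge\lambda N/2$ with probability tending to one, $g^\top\Omega g=o_p(1+\sigma)$.

Given $(g,\mathcal A)$, the term $g^\top\Omega\xi^\perp$ is centred with variance at most $g^\top\Omega g$. Also $E\|\Omega\xi^\perp\|^2\le1$, so $e^\top\Omega\xi^\perp=o_p(1)$. Lastly, $(g+e)^\top\Omega(g+e)\le2g^\top\Omega g+2\|e\|^2$. Hence
$$
S_{\mathcal C}^\top B_{\mathcal C}S_{\mathcal C}=T^\perp+o_p(1+\sigma),\qquad T^\perp=(\xi^\perp)^\top\Omega\,\xi^\perp .
$$

Markov's inequality gives $q_{\mathcal C}\le\operatorname{tr}\Omega/\alpha\le(K+1)^{1/2}/\alpha$. Since $\bar x^2=O_p(1/n)$, it follows that $V_nq_{\mathcal C}\ge q_{\mathcal C}-o_p(1)$. There are thus positive constants $\varepsilon_n\to0$ such that
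$$
\mathrm{pr}\{\psi(\mathcal C)=1\}\le\mathrm{pr}\{T^\perp>q_{\mathcal C}-\varepsilon_n(1+\sigma)\}+o(1). \tag{16}
$$

*Step 4: the intersection is accepted.* Condition on $\mathcal A$. Let $T'=\xi'^\top\Omega\xi'$ for an independent standard normal vector $\xi'$. It has mean $\operatorname{tr}\Omega$, variance $2$ and $(1-\alpha)$-quantile $q_{\mathcal C}$.

Suppose first that $\sigma\le\varepsilon_n^{-1/2}$. The covariance of $\xi^\perp$ is at most $I$, so $T^\perp$ is stochastically smaller than $T'$ (Anderson, 1955). A Gaussian quadratic form of variance $2$ puts mass at most $Ch^{1/2}$ on any interval of length $h$ (Carbery and Wright, 2001). The conditional probability of the event on the right of (16) is therefore at most $\alpha+C\varepsilon_n^{1/4}$.

Suppose instead that $\sigma>\varepsilon_n^{-1/2}$. Chebyshev's inequality for $T'$ gives $q_{\mathcal C}\ge\operatorname{tr}\Omega-\{2/(1-\alpha)\}^{1/2}$. The variable $T^\perp$ has mean $\operatorname{tr}\Omega-\sigma$ and variance at most $2$. For large $n$, the event in (16) requires it to exceed its mean by $\sigma/2$. This has conditional probability at most $8\varepsilon_n$.

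Hence $\mathcal C$ is accepted with probability at least $1-\alpha-o(1)$ on average over $b_0$. For some $b$, then, $P_b\{d(\mathcal K_1)=0\}\ge1-\alpha-o(1)$, while $|\mathcal K_1|\ge K\eta/2-1\ge Kr_n$. ∎

## 7 An example

Take $s=1$ and the fixed two-sample law
$$
Y=U+\tfrac14x\,(U-\tfrac12)_+^2 ,
$$
under which the treatment acts only above the median. Use $K=n$ levels, and let $\mathcal W$ index those in $(1/2,\,1/2+n^{-0.3}]$.

By (11), any asymptotically valid test of a single hypothesis in $\mathcal W$ has power at most $\alpha+o(1)$. Yet Theorem 1 gives $d(\mathcal W)/|\mathcal W|\to1$ in probability. The closed increment test certifies that almost all of these hypotheses are false, although none can be tested individually with non-trivial power.

The gap also appears on coarser grids. Let $K/n^{1/4}\to\infty$ and $K=o\{(n/\log n)^{1/3}\}$. By Theorem 3, every asymptotically valid FWER procedure misses a diverging number of levels with probability at least $1-\alpha-o(1)$. By Theorem 1, with probability tending to one, the closed increment test undercounts the affected levels by at most one, in all regions simultaneously.

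## 8 Discussion

Under Assumptions 1–3 and on sufficiently fine grids, locating affected quantiles and counting them have different optimal rates. For individual hypotheses with effects of unknown sign, no procedure improves on $\rho_n$. For true discovery bounds, the optimal rate is $\delta_n$. In the setting of Theorem 5, reaching it requires more than a new weighting matrix, and Theorem 2 shows that the rank-scores already computed contain the necessary information.

These results concern orders of magnitude as $K$ grows. They do not conflict with the simulations of De Santis et al. (2025), which use at most nine levels. We have not optimized constants or studied performance at moderate sample sizes. Theorem 5 is a worst-case statement, and it leaves open data-dependent weighting matrices, the range $s\le1/2$, and grids with $K$ of order $n^{1/2}$ or larger. Extreme quantile levels and a growing number of covariates also remain to be treated.
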